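\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noline,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\opt{\mathsf{opt}}
\def\SMK{\mathsf{SMK}}
\def\LA{\mathsf{LA}}
\def\DLA{\mathsf{DLA}}
\def\EDL{\mathsf{EDL}}

\title{A Short Proof of the Deterministic $(5+\epsilon)$-Approximation for
Non-monotone Submodular Knapsack with Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Pham's deterministic algorithm $\EDL$ for maximizing a non-negative
submodular function on $n$ elements under a knapsack constraint. We give a short
proof that it achieves the factor $5+\epsilon$ with
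$O(n\log(1/\epsilon)/\epsilon)$ queries. The proof bounds the marginal gain of
one optimal element and then sums this bound. It needs no case analysis on the
cost of the most expensive optimal element or on the costs of the candidate
solutions. We also correct an omission in the last step of the original
pseudocode, and show by an example that a correction is necessary.
\end{abstract}

\section{Introduction}

In Submodular Maximization under a Knapsack constraint ($\SMK$), each of $n$
elements has a cost, and one looks for a set that fits a budget and maximizes a
non-negative submodular function $f$. The problem models tasks such as data
summarization and budgeted maximum cut, in which $f$ need not be monotone. For
large inputs, the resource to save is the number of evaluations of $f$.

Pham \emph{et al.}~\cite{PTHT} gave the first deterministic constant-factor
algorithms with a linear number of queries, reaching the factor $6+\epsilon$.
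Pham~\cite{Pham} lowered the factor to $5+\epsilon$ with $\EDL$, which grows two
disjoint sets under a decreasing density threshold. The algorithm is short, but
its analysis branches repeatedly. It first asks whether the most expensive
element $r$ of an optimal solution takes almost the whole budget. Each answer has
its own lemma with three cases, and the outcomes are joined by a further case
distinction. Liu and Zhang~\cite{LZ} have since reached $4+\epsilon$ with
linearly many queries. Their result also yields a factor-$5$ algorithm, but their
proof keeps the split on $r$ and uses a different algorithm on each side of it
(Table~\ref{tab:1}). This leads to the question: \emph{does the factor
$5+\epsilon$ require any of these cases?}

\paragraph{Our contributions.}
We show that it does not. We prove the main theorem of~\cite{Pham} for $\EDL$
with its original thresholds and selection rule, using a single lemma. The
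analyses in~\cite{Pham,LZ} follow each candidate set until it runs out of room
for $r$. That moment may come very early or never, and it differs between the two
sets, which is why cases arise. We instead fix one optimal element $e\ne r$ and
look at the first iteration whose threshold is met by the \emph{final} density of
$e$. Unless the algorithm has collected the gain of $e$ in the other set, $e$
does not fit at that moment. This one fact gives all the estimates we need.

One correction is unavoidable. The pseudocode in~\cite{Pham} returns the better
of the two sets, while the analysis there assumes that the output is worth at
least $f(r)$. Taken literally, that pseudocode has no constant factor
(Remark~\ref{rem:fix}). We let the solution already computed in pre-processing
compete in the final comparison, as in~\cite{PTHT}. This costs no queries and is
our only change.

\begin{table}[ht]
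\centering\small
\begin{tabular}{lcccc}
\toprule
\textbf{Analysis} & \textbf{Factor} & \textbf{Queries} &
\textbf{Split on cost of $r$} & \textbf{External subroutines}\\
\midrule
Pham~\cite{Pham} & $5+\epsilon$ & $O(n\log(1/\epsilon)/\epsilon)$ & yes & $\LA$\\
Liu--Zhang~\cite{LZ} & $4+\epsilon$ & $O(n\log^2(1/\epsilon)/\epsilon^2)$ & yes & $\LA$, USM\\
This paper & $5+\epsilon$ & $O(n\log(1/\epsilon)/\epsilon)$ & no & $\LA$\\
\bottomrule
\end{tabular}
\caption{Analyses of deterministic linear-query algorithms with factor at most
$5+\epsilon$. $\LA$ is the estimator of~\cite{PTHT}, and USM is an algorithm for
unconstrained submodular maximization.}
\label{tab:1}
\end{table}

\paragraph{Paper Organization.}
Section~\ref{sec:related} discusses earlier work and the ideas we take from it.
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} contains the
algorithm and the proof, and Section~\ref{sec:con} concludes. The appendix
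recalls the proof of the known pre-processing bound, so the paper relies on no
outside result.

\section{Related Works}\label{sec:related}

\paragraph{$\SMK$ with a monotone objective.}
Sviridenko~\cite{Svi} obtained the optimal factor $e/(e-1)$ with $O(n^5)$
queries. Badanidiyuru and Vondr\'ak~\cite{BV} showed how to speed up greedy
algorithms with geometrically decreasing thresholds. Li
\emph{et al.}~\cite{LFKK} combined thresholds with a constant-factor estimate of
the optimum and obtained $2+\epsilon$ with $O(n\log(1/\epsilon)/\epsilon)$
queries.

\paragraph{$\SMK$ with a non-monotone objective.}
We mention only greedy methods. With randomization, the factor $4+\epsilon$ is
available with a nearly linear~\cite{Han21} and a linear~\cite{PTHT} number of
queries. The same two papers give deterministic algorithms with factor
$6+\epsilon$. Sun \emph{et al.}~\cite{SZZZ} reached $4+\epsilon$
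deterministically with $O(n^3\log(n/\epsilon)/\epsilon)$ queries. The results
closest to this paper are those of Pham~\cite{Pham} and of Liu and
Zhang~\cite{LZ}, described above.

Several ingredients of our proof are known. Growing two disjoint solutions
together is due to Amanatidis \emph{et al.}~\cite{AKS} and Han
\emph{et al.}~\cite{Han20}; see also Kuhnle~\cite{Kuh}. Charging optimal elements
to the gains recorded at insertion is the accounting of~\cite{Han20}. Its
knapsack form, which cancels the cost shared by a candidate and the optimum,
appears in~\cite[Lemma~6]{SZZZ} and in~\cite{Pham}. We pay for $r$ separately, as
in~\cite{Pham}. It is also a familiar observation, used for instance in $\LA$,
that a set with no room for an element of at most half the budget is more than
half full. Our contribution is the element-wise argument of
Lemma~\ref{lem:main}, which lets these ingredients work without cases.

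\section{Preliminaries}\label{sec:prelim}

Let $V$ be a set of $n$ elements, and let $f:2^V\to\mathbb{R}_+$ with
$f(\emptyset)=0$ be given by a value oracle. Write $f(e)=f(\{e\})$ and
$f(e|T)=f(T\cup\{e\})-f(T)$. We assume that $f$ is \emph{submodular}, that is,
$f(e|P)\ge f(e|T)$ whenever $P\subseteq T$ and $e\notin T$. The budget is $B>0$,
the costs satisfy $0<c(e)\le B$, and $c(T)=\sum_{e\in T}c(e)$. The ratio
$f(e|T)/c(e)$ is the \emph{density} of $e$ with respect to $T$.

\begin{definition}[$\SMK$ problem]
A set $S\subseteq V$ is \emph{feasible} if $c(S)\le B$. The task is to find a
feasible set of the largest possible value, denoted by $\opt$. An algorithm has
\emph{factor} $\alpha$ if it always returns a feasible $S$ with
$\opt\le\alpha f(S)$.
\end{definition}

We use three standard consequences of submodularity and non-negativity. For all
$A,T\subseteq V$ and all disjoint $X,Y\subseteq V$, we have subadditivity,
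$f(A\cup T)\le f(A)+f(T)$, and
\begin{align}
f(A\cup T)&\le f(T)+\sum_{e\in A\setminus T}f(e|T),\label{eq:sum}\\
f(A)&\le f(A\cup X)+f(A\cup Y).\label{eq:twin}
\end{align}
The last one holds because $(A\cup X)\cap(A\cup Y)=A$. As usual,
$\log(1/\epsilon)$ in a query bound stands for $\max\{1,\log(1/\epsilon)\}$.

$\EDL$ starts from the following estimator, which is described and analyzed in
the appendix.

\begin{proposition}[{\cite[Algorithm~1 and Theorem~1]{PTHT}}]\label{prop:la}
The deterministic algorithm $\LA$ makes $O(n)$ queries and returns a feasible set
$S'$ with $\opt\le 19f(S')$ and $f(S')\ge f(e)$ for every $e\in V$.
\end{proposition}

\section{The $\EDL$ Algorithm}\label{sec:alg}

\subsection{Algorithm description}

\noindent\textbf{Step 1} runs $\LA$ to obtain a number $M$ with
$M\le\opt\le19M$.

\noindent\textbf{Step 2} scans the unselected elements once for each threshold
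$\theta_0,\dots,\theta_L$. One of the two sets $X,Y$ is \emph{eligible} for an
element if the element fits into it and has density at least the threshold there.
The element joins the eligible set in which it gains most, if there is one. The
scanning order and all ties are settled by any fixed rule.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An instance $(f,V,B)$ and $\epsilon\in(0,1)$.}
$S'\leftarrow\LA(f,V,B)$, \ $M\leftarrow f(S')$, \ $\delta\leftarrow\epsilon/14$\;
$X\leftarrow\emptyset$, \ $Y\leftarrow\emptyset$, \
$L\leftarrow\lceil\log_{1/(1-\delta)}(19/\delta^2)\rceil+1$\;
\For{$i=0$ \KwTo $L$}{
  $\theta_i\leftarrow 19M(1-\delta)^i/(5\delta B)$\;
  \ForEach{$e\in V\setminus(X\cup Y)$}{
    Call $T\in\{X,Y\}$ eligible if $c(T)+c(e)\le B$ and $f(e|T)\ge\theta_ic(e)$\;
    If some set is eligible, add $e$ to an eligible $T$ with the largest $f(e|T)$\;
  }
}
\Return a set $S\in\{X,Y,S'\}$ with the largest value\;
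\caption{$\EDL$~\cite{Pham}, with $S'$ included in the last line}
\label{alg:edl}
\end{algorithm}

\subsection{Theoretical analysis}

If $\opt=0$, every feasible set is optimal, so we assume $\opt>0$. Then all
thresholds are positive. We use the following notation.
\begin{itemize}
\item $O$ is an optimal solution, $r$ is an element of $O$ of largest cost, and
$O'=O\setminus\{r\}$.
\item $X$ and $Y$ are the two sets at the end of the run. They are disjoint and
feasible.
\item For $e\in X\cup Y$, $w(e)$ is the marginal gain of $e$ to its set at the
time of insertion. For all other $e$, $w(e)=0$. We put $w(A)=\sum_{e\in A}w(e)$.
\end{itemize}
Thus $w\ge0$, and $w(P)=f(P)$ for every intermediate or final state $P$ of either
set. Since the thresholds decrease,
\begin{equation}\label{eq:dense}
w(e)\ge\theta_ic(e)\qquad\text{for every $e$ inserted in iteration $i$ or earlier.}
\end{equation}
From $M\le\opt\le19M$, $\delta<1/14$ and $(1-\delta)^L\le\delta^2/19$ we also get
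\begin{equation}\label{eq:range}
\theta_0B\ge2\,\opt,\qquad \theta_LB\le\delta\,\opt/2 .
\end{equation}

\begin{lemma}\label{lem:main}
For $T\in\{X,Y\}$ and every $e\in O'\setminus T$,
\[
f(e|T)\le\max\Big\{\,w(e),\ \ \theta_Lc(e),\ \
\frac{c(e)}{c(O'\setminus T)}\cdot\frac{w(T\setminus O')}{1-\delta}\,\Big\}.
\]
\end{lemma}

\begin{proof}
Suppose that $g=f(e|T)$ exceeds both $w(e)$ and $\theta_Lc(e)$, and let $i$ be
the least index with $\theta_ic(e)\le g$. An insertion of $e$ in an iteration
$j<i$ would give $w(e)\ge\theta_jc(e)>g$. So $e$ is examined in iteration $i$.
Let $P\subseteq T$ be the state of $T$ at that moment. By submodularity,
$f(e|P)\ge g\ge\theta_ic(e)$. If $e$ fitted into $P$, then $P$ would be eligible,
and $e$ would enter one of the two sets with $w(e)\ge f(e|P)\ge g$. Hence $e$
does not fit, and
\begin{equation}\label{eq:block}
c(P)>B-c(e)\ge B-c(r)\ge c(O')\ge c(e).
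\end{equation}
As $c(P)$ exceeds both $B-c(e)$ and $c(e)$, it exceeds $B/2$. By
\eqref{eq:dense}, $\opt\ge f(P)>\theta_iB/2$, so $i\ne0$ by \eqref{eq:range}. The
minimality of $i$ now gives
\[
g<\theta_{i-1}c(e)=\frac{\theta_i\,c(e)}{1-\delta}.
\]
It remains to bound $\theta_i$. Subtracting $c(P\cap O')$ from $c(O')<c(P)$ and
using \eqref{eq:dense}, we obtain
\[
\theta_i\,c(O'\setminus T)\le\theta_i\,c(O'\setminus P)
\le\theta_i\,c(P\setminus O')\le w(P\setminus O')\le w(T\setminus O').\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg:edl} is deterministic, makes
$O(n\log(1/\epsilon)/\epsilon)$ queries, and has approximation factor
$5+\epsilon$.
\end{theorem}

\begin{proof}
The algorithm makes no random choices, and all three candidates are feasible.
The call to $\LA$ and each of the $L+1=O(\log(1/\epsilon)/\epsilon)$ iterations
take $O(n)$ queries.

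Let $T\in\{X,Y\}$. Bound the maximum in Lemma~\ref{lem:main} by the sum of its
three non-negative terms, and add over $e\in O'\setminus T$. By \eqref{eq:sum},
\eqref{eq:range} and $c(O')\le B$,
\[
f(O'\cup T)\le f(T)+\frac{w(O'\setminus T)+w(T\setminus O')}{1-\delta}
+\frac{\delta\,\opt}{2}.
\]
The sets $X,Y$ are disjoint and $w$ vanishes outside them, so
$w(O'\setminus X)=w(Y\cap O')$. Hence $w(O'\setminus X)+w(Y\setminus O')=f(Y)$,
and likewise $w(O'\setminus Y)+w(X\setminus O')=f(X)$. Subadditivity and
\eqref{eq:twin} therefore give
\begin{equation}\label{eq:final}
\begin{aligned}
\opt&\le f(r)+f(O'\cup X)+f(O'\cup Y)\\
&\le f(r)+f(X)+f(Y)+\frac{f(X)+f(Y)}{1-\delta}+\delta\,\opt .
\end{aligned}
\end{equation}
Since $f(r)\le f(S')$, each of $f(r),f(X),f(Y)$ is at most $f(S)$. With
$\delta=\epsilon/14<1/14$, we conclude that
\[
\opt\le\frac{5f(S)}{(1-\delta)^2}\le\frac{5f(S)}{1-2\delta}
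=\Big(5+\frac{10\delta}{1-2\delta}\Big)f(S)\le(5+\epsilon)f(S).\qedhere
\]
\end{proof}

\begin{remark}[The last line of the algorithm]\label{rem:fix}
The pseudocode in~\cite{Pham} chooses $S$ from $\{X,Y\}$ only, yet the proofs of
Lemma~1 and Theorem~1 there use $f(r)\le f(S)$. Whenever that inequality holds,
\eqref{eq:final} gives the factor $5+\epsilon$ for this version too. In general
it fails, even for monotone $f$.

Take $V=\{a,b,r\}$, $B=c(r)=1$ and $c(a)=c(b)=\eta\in(0,1/2)$, with the coverage
function
\[
f(T)=|T\cap\{r\}|+2\eta\min\{1,|T\cap\{a,b\}|\}.
\]
Here $\opt=1$, and nothing is inserted while the threshold exceeds $2$. By
\eqref{eq:range} and $1-\delta>1/2$, the first threshold that is at most $2$
exists and exceeds $1$. In that iteration $r$ is rejected, since its density is
$1$, while $a$ and $b$ enter different sets. Afterwards $r$ fits into neither
set. Thus $f(X)=f(Y)=2\eta$, which can be arbitrarily small.
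\end{remark}

\section{Conclusions}\label{sec:con}

The $5+\epsilon$ guarantee of $\EDL$, with its last line corrected, follows by
summing one bound on individual marginal gains. The key is \eqref{eq:block}: a
set with no room for an element of $O'$ costs more than $O'$ and more than half
the budget, whatever the cost of $r$ is. It would be interesting to know whether
a similar argument can give the factor $4+\epsilon$ of~\cite{LZ}
deterministically with only $O(n\log(1/\epsilon)/\epsilon)$ queries.

\appendix
\section{The pre-processing algorithm $\LA$}

The algorithm and the bound in this appendix are due to Pham
\emph{et al.}~\cite{PTHT}. Both \cite{Pham} and \cite{LZ} use them as a black
box. We include a proof only for completeness.

$\LA$ starts with two empty sets $U_1,U_2$ and scans the elements of cost at most
$B/2$ once. An element $e$ passes the test for $U_j$ if
$f(e|U_j)\ge c(e)f(U_j)/B$. Among the sets whose test it passes, if any, it joins
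one where its gain is largest, regardless of the budget. At the end, let $U_j'$
be the longest feasible suffix of $U_j$ in insertion order. The output $S'$ is
the best among $U_1'$, $U_2'$ and all singletons.

\begin{proof}[Proof of Proposition~\ref{prop:la}]
Only the factor $19$ needs proof. Put $M=f(S')$, let $O$ be optimal, and let
$A=\{e\in O:c(e)\le B/2\}$. Since $|O\setminus A|\le1$, we have $\opt\le f(A)+M$.

All insertion gains are non-negative, so the values of the two sets never
decrease. An element $e\in A\setminus U_1$ either failed the test for $U_1$, in
which case $f(e|U_1)\le c(e)f(U_1)/B$ for the final set $U_1$, or joined $U_2$
with gain at least $f(e|U_1)$. By \eqref{eq:sum},
$f(A\cup U_1)\le2f(U_1)+f(U_2)$. By symmetry and \eqref{eq:twin},
$f(A)\le3f(U_1)+3f(U_2)$.

Fix $j$ and let $R=U_j\setminus U_j'$. If $R\ne\emptyset$, then $c(U_j')>B/2$,
and every element of $U_j'$ was inserted with density at least $f(R)/B$. Hence
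$f(U_j)\ge\frac32f(R)$, which is also true when $R=\emptyset$. By subadditivity,
$M\ge f(U_j')\ge f(U_j)-f(R)\ge f(U_j)/3$. So $f(A)\le18M$ and $\opt\le19M$.
\end{proof}

\end{document}
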